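# How Much Can Overlap Change the Speed of Successive Projections?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the successive projections method of Dennis and Steihaug for least-squares problems with $n$ unknowns. We fix the number $g\ge3$ of structurally orthogonal column groups and the relaxation factors in $(0,2)$. We prove a lower bound on the number of sweeps that holds for every matrix and every grouping. It implies that regrouping, reordering and overlapping change the spectral gap of the iteration by at most a factor $O(n^\alpha)$. The exponent $\alpha$ is explicit, and it equals $1-2/g$ for Gauss-Seidel. On sufficiently ill-conditioned matrices, the number of sweeps needed for accuracy $\varepsilon$ changes by at most a factor $O(\min\{n,\log(1/\varepsilon)\}^\alpha)$.

For $g\ge4$ the exponent is sharp, and a single overlapping column attains it. We construct very ill-conditioned sparse matrices on which adding one column to a second group slows convergence by a factor $\Omega((n/\log n)^\alpha)$, and others on which it gives the same speedup. The examples also attain the order $(\log(1/\varepsilon))^\alpha$, and they carry over to nonlinear substitution with exact derivatives.

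## 1. Introduction

Our aim is to determine how much can be gained or lost by changing the column groups in the method of Dennis and Steihaug (1985). That method colors the columns of a sparse matrix so that no two columns of one color share a row, and then projects the residual along each color in turn. Its authors allow the groups to overlap, and they give a heuristic that enlarges each group as far as possible. They prove convergence for every grouping, but give no rate. At limited accuracy, their linear experiments with unrelaxed projections show little effect of overlap. For nonlinear problems they conjecture that it helps.

One might expect overlap to be harmless, since each step then minimizes over a larger subspace. One might also expect it to be worth only a constant factor, since no column is used more than $g$ times in a sweep. Both expectations are false. With four groups and no relaxation, one repeated column can change the asymptotic rate in either direction by a factor of order $\sqrt{n/\log n}$. No structurally orthogonal regrouping into four groups can change the spectral gap by more than order $\sqrt n$.

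The reason is geometric. When convergence is slow, the $g$ corrections in a sweep nearly form a closed polygon. An isoperimetric inequality then confines the slow part of the iteration to a sector of the complex plane. Among operators confined to a sector, a discrete fractional integral has, up to a constant, the smallest spectral radius relative to its norm. We build such an operator into a sparse matrix and arrange that one overlapping column perturbs it by a matrix of rank one.

For two disjoint groups, the theory of Young (1971) gives the rate exactly. For more groups, upper bounds on the error are given by Badea, Grivaux, and Müller (2011), Gaitonde and Mossel (2024), and Yu and Diakonikolas (2026), among others. Gaitonde and Mossel also compare the one-sweep norms of different orders, and of sweeps with extra projections, and they obtain lower bounds at a fixed accuracy. Our lower bound gives the dependence on the accuracy and on the dimension.

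For M-matrices, Benzi, Frommer, Nabben, and Szyld (2001) prove comparison theorems in favor of larger overlap. For Markov chains, Holroyd (2011) shows that extra updates can delay mixing. Roberts and Rosenthal (2015) and He, De Sa, Mitliagkas, and Ré (2016) show that the order of updates can have a polynomial effect as the number of blocks grows. In our examples the number of blocks is fixed. We know of no earlier sharp estimate of the effect of overlap in this setting.

Two of our tools have established sources. Numerical ranges of products of projections are studied by Badea and Seifert (2016) and by Swartworth, Needell, Ward, Kong, and Jeong (2023); Lemma 2.3 is a local version with relaxation factors. The use of Phragmén-Lindelöf arguments, with fractional integration as the model case, comes from the theory of Volterra operators; see Gohberg and Krein (1970).

Section 2 proves the lower bound and Section 3 constructs the examples. Section 4 treats three groups, orderings and the nonlinear method, and records the limits of the results.

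## 2. The Lower Bound for the Linear Least-Squares Problem

Let $A$ be a real $m$ by $n$ matrix with no zero column, and let $H$ be its range. A *grouping* is an ordered list of $g\ge3$ sets of columns. The sets may overlap, they contain every column between them, and each forms a submatrix $A_i$ of full column rank. The grouping is *structurally orthogonal* if no row has two nonzeros in the same group.

Let $P_i$ be the orthogonal projector onto the range of $A_i$, and fix $\omega_1,\dots,\omega_g\in(0,2)$. If $x^*$ minimizes $\|Ax-b\|$, one sweep of the method multiplies the error $e=A(x-x^*)$ by
$$T=(I-\omega_gP_g)\cdots(I-\omega_1P_1)\big|_H .$$
We put $B=I-T$ and write $\rho(T)$ for the spectral radius. Norms are Euclidean. We let $K(\varepsilon)$ be the least $k$ with $\|T^k\|\le\varepsilon$, and we always assume $L=\log(1/\varepsilon)\ge1$.

Let $\lambda$ be the least eigenvalue of $\sum_iP_i$ on $H$. Let $\lambda(A)$ be the least nonzero eigenvalue of $A^TA$ after the columns of $A$ are scaled to unit length. For a structurally orthogonal grouping, $\sum_iP_i$ is the sum of the projectors onto the single columns, each taken between $1$ and $g$ times. In that case
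$$\lambda(A)\le\lambda\le g\lambda(A).\tag{2.1}$$

Put $s_i=2/\omega_i-1>0$, and define $\theta\in(0,\pi/2)$ and $\alpha\in(0,1)$ by
$$\sum_{i=1}^g\varphi_i=\pi,\qquad \varphi_i=\operatorname{arccot}(s_i\tan\theta),\qquad \alpha=\frac{2\theta}{\pi}.\tag{2.2}$$
There is exactly one such $\theta$, since the sum decreases from $g\pi/2$ to $0$. For a common factor $\omega$ we have $\tan\theta=\frac{\omega}{2-\omega}\cot\frac\pi g$. In particular, $\omega=1$ gives $\alpha=1-2/g$.

Throughout, $c$ and $C$ are positive constants that depend only on $g$ and the $\omega_i$. The sign $\asymp$ means equality up to such constants. We complexify $H$, put $\langle u,v\rangle=u^*v$, and write $\iota=\sqrt{-1}$.

**Theorem 2.1.** *For every matrix $A$ and every grouping,*
$$c\lambda\le1-\rho(T)\le Cn^\alpha\lambda,\tag{2.3}$$
$$c\min\{L^{1-\alpha}/\lambda,\ \lambda^{-1/\alpha}\}\le K(\varepsilon)\le CL/\lambda.\tag{2.4}$$

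The left side of (2.3) and the right side of (2.4) are standard. We prove all four inequalities after three lemmas. For $e\in H$, define
$$e_0=e,\qquad u_i=\omega_iP_ie_{i-1},\qquad e_i=e_{i-1}-u_i,\qquad E(e)=\sum_is_i\|u_i\|^2 .$$
Then $Be=\sum_iu_i$. Since $\langle u_i,e_{i-1}\rangle=\|u_i\|^2/\omega_i$, we have
$$\langle Be,e\rangle=\tfrac12E(e)+\tfrac12\|Be\|^2+\iota\operatorname{Im}\sum_{j<i}\langle u_i,u_j\rangle.\tag{2.5}$$

**Lemma 2.2.** *The operator $B$ is invertible, and*
$$\|T\|^2\le1-c\lambda,\qquad \|B^{-1}\|\asymp1/\lambda.$$
*For every $e\in H$,*
$$\|e\|^2-\|Te\|^2=E(e),\qquad E(e)\,\|B^{-1}e\|\ge c\|e\|^3.\tag{2.6}$$

*Proof.* The real part of (2.5) gives the identity in (2.6). The triangular relations
$$u_i/\omega_i=P_ie-P_i\sum_{j<i}u_j$$
give $E(e)\asymp\sum_i\|P_ie\|^2$. Hence $\|T\|^2\le1-c\lambda$ and $\|B^{-1}\|\le C/\lambda$.

Let $e'=B^{-1}e$, with corrections $u_i'$. Then
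$$\|e\|^2=\sum_i\langle u_i',P_ie\rangle\le C\,E(e')^{1/2}E(e)^{1/2}.$$
By (2.5), $E(e')\le2\|e\|\,\|e'\|$, and the inequality in (2.6) follows. Applying it to a unit eigenvector of $\sum_iP_i$ for $\lambda$ gives $\|B^{-1}\|\ge c/\lambda$. ∎

**Lemma 2.3.** *For every unit vector $e\in H$,*
$$|\operatorname{Im}\langle Be,e\rangle|\le\tan\theta\,\operatorname{Re}\langle Be,e\rangle+C\|Be\|^{3/2}.$$

*Proof.* Let $\varphi,\psi>0$ with $\varphi+\psi<\pi$, and put $\kappa=\cot(\varphi+\psi)$. The numbers $\cot\varphi-\kappa$ and $\cot\psi-\kappa$ are positive, and their product is $1+\kappa^2$. Also
$$|\operatorname{Im}\langle u,v\rangle|+\kappa\operatorname{Re}\langle u,v\rangle\le\sqrt{1+\kappa^2}\,\|u\|\,\|v\|.$$
Therefore
$$2|\operatorname{Im}\langle u,v\rangle|+\cot(\varphi+\psi)\|u+v\|^2\le\cot\varphi\,\|u\|^2+\cot\psi\,\|v\|^2 .$$
Use this to add the vectors $u_1,\dots,u_{g-1}$ one at a time, with angles $\varphi_1,\dots,\varphi_{g-1}$. Their sum is $v=Be-u_g$, and the angles sum to $\pi-\varphi_g$. We obtain
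$$2\Big|\operatorname{Im}\sum_{j<i<g}\langle u_i,u_j\rangle\Big|\le\sum_{i<g}\cot\varphi_i\,\|u_i\|^2+\cot\varphi_g\,\|v\|^2 .$$

Both $\|u_g\|$ and $\|Be\|$ are at most $CE(e)^{1/2}$, so
$$\|v\|^2\le\|u_g\|^2+CE(e)^{1/2}\|Be\|.$$
The terms with $i=g$ in (2.5) contribute $\operatorname{Im}\langle u_g,v\rangle=\operatorname{Im}\langle u_g,Be\rangle$. Since $\cot\varphi_i=s_i\tan\theta$, it follows that
$$2|\operatorname{Im}\langle Be,e\rangle|\le\tan\theta\,E(e)+CE(e)^{1/2}\|Be\|.$$
Finally, $E(e)\le2\operatorname{Re}\langle Be,e\rangle\le2\|Be\|$. ∎

**Lemma 2.4.** *Let $0<r\le1$ and $\ell\ge1$. Suppose that $B-z$ is invertible and $\|(B-z)^{-1}\|\le e^\ell/r$ whenever $|z|\le r$. Then $r\le C\ell^\alpha\lambda$.*

*Proof.* We will choose a large constant $\Gamma$, and then a small constant $\sigma\le\min\{1/3,\Gamma^{-2}\}$. Put $R=\sigma r$ and $\tau=R\ell^{-\alpha}$. On the sector $\Sigma=\{|\arg w|\le\theta,\ |w|\le R\}$, define
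$$z(w)=w+\Gamma w^{3/2}-\tau .$$
Then $|z(w)|\le2|w|+\tau\le r$.

We first bound the resolvent on the straight edges $w=te^{\pm\iota\theta}$. There
$$|\operatorname{Im}z|-\tan\theta\operatorname{Re}z=\Gamma t^{3/2}\frac{\sin(\theta/2)}{\cos\theta}+\tau\tan\theta.\tag{2.7}$$
Put $c_0=\tan\theta/(2+2\tan\theta)$, and suppose that $\|(B-z)e\|<c_0\tau$ for a unit vector $e$. Then $\|Be\|\le2(t+\tau)$. By Lemma 2.3, the left side of (2.7) is less than
$$\tfrac12\tau\tan\theta+C_1(t^{3/2}+\tau^{3/2}),$$
where $C_1$ does not depend on $\Gamma$ or $\sigma$. Choose $\Gamma\ge C_1\cos\theta/\sin(\theta/2)$, and take $\sigma$ so small that $C_1\sqrt\sigma\le\frac12\tan\theta$. Since $\tau\le\sigma$, this contradicts (2.7).

The function $h(w)=\log\|(B-z(w))^{-1}\|$ is continuous on $\Sigma$ and subharmonic inside it. We have shown that $h\le h_0=\log(1/(c_0\tau))$ on the straight edges. On the arc, the hypothesis gives $h\le h_0+\ell$.

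The map $w\mapsto(w/R)^{1/\alpha}$ takes $\Sigma$ onto the right half of the unit disc. Thus the harmonic measure of the arc at a real point $w$ is $\frac4\pi\arctan((w/R)^{1/\alpha})$. There is a point $w_0\in(0,\tau)$ with $z(w_0)=0$, and at $w_0$ this measure is at most $4/(\pi\ell)$. The maximum principle gives
$$\log\|B^{-1}\|=h(w_0)\le h_0+4/\pi .$$
Hence $\|B^{-1}\|\le C\ell^\alpha/r$, and Lemma 2.2 completes the proof. ∎

*Proof of Theorem 2.1.* The two standard inequalities follow from $\|T\|^2\le1-c\lambda$ and $\lambda\le g$.

For the right side of (2.3), put $r=(1-\rho(T))/2$. Every eigenvalue of $B$ has modulus at least $2r$. Therefore
$$2^{-n}\le|\det(I-zB^{-1})|\le(3/2)^n\qquad(|z|\le r).$$
For unit vectors $e,e'$, the function
$$q(z)=\langle e',(B-z)^{-1}e\rangle\det(I-zB^{-1})$$
is a polynomial of degree less than $n$. By (2.5), $\operatorname{Re}\langle Be,e\rangle\ge0$ for all $e$. Hence $|q|\le(2/r)(3/2)^n$ on $[-r,-r/2]$.

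Bernstein's inequality implies that a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(2|x|+1)^n$ at every complex $x$. The affine map from $[-r,-r/2]$ to $[-1,1]$ takes the disc $|z|\le r$ into $|x|\le7$. On that disc we therefore have
$$\|(B-z)^{-1}\|\le(2/r)\,45^n\le e^{5n}/r .$$
Apply Lemma 2.4 with $\ell=5n$.

For the left side of (2.4), put $k=K(\varepsilon)$, $\ell=\min\{L,k\}$ and $r=\ell/(4k)\le1/4$. Then $\|T^j\|\le e^{\ell-4rj}$ for all $j\ge0$. If $|z|\le r$, then $|1-z|\ge e^{-2r}$, and so
$$\|(B-z)^{-1}\|\le\sum_{j\ge0}\frac{\|T^j\|}{|1-z|^{j+1}}\le\frac{e^{\ell+2r}}{1-e^{-2r}}\le\frac{e^{2\ell}}r .$$
Lemma 2.4 gives $k\ge c\ell^{1-\alpha}/\lambda$. The cases $\ell=L$ and $\ell=k$ give the two terms of the minimum. ∎

**Corollary 2.5.** *Consider two structurally orthogonal groupings of the same matrix, each with $g$ groups and the same relaxation factors. Then*
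$$1-\rho(T')\le Cn^\alpha\,(1-\rho(T)).$$
*If $\nu=\min\{n,L\}$ and $\lambda(A)\nu^\alpha\le c$, then also*
$$K(\varepsilon)\le C\nu^\alpha K'(\varepsilon).$$

*Proof.* The first assertion follows from (2.1) and (2.3). For the second, it is enough to show that $K'(\varepsilon)\ge cL/(\nu^\alpha\lambda(A))$. If $\nu=L$, this follows from (2.4). If $\nu=n$, then (2.3) gives $\rho(T')\ge1/2$. The inequality $\rho(T')^{K'(\varepsilon)}\le\varepsilon$ then gives $K'(\varepsilon)\ge L/(2(1-\rho(T')))$, and we use (2.3) again. ∎

## 3. The Effect of One Overlapping Column

An *expansion* of a structurally orthogonal partition is a structurally orthogonal grouping obtained by adding at least one column to its groups. In the following examples there is only one expansion. It is therefore the one that the heuristic of Dennis and Steihaug produces from the given partition.

**Theorem 3.1.** *Let $g\ge4$, fix the $\omega_i\in(0,2)$, and let $p\ge2$ be a power of two. There are two matrices, each with the following properties.*

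*(i) The matrix has full column rank, $p\le n\le Cp\log p$, and at most $Cn$ nonzeros. The largest number of nonzeros in a row is $g$. The number $\lambda(A)$ can be taken arbitrarily small.*

*(ii) It has a structurally orthogonal partition into $g$ groups with exactly one expansion. The expansion adds one column of group 1 to group 3.*

*(iii) One of these two groupings is fast, in the sense that for all $L\ge p$,*
$$1-\rho(T)\ge cp^\alpha\lambda(A),\qquad K(\varepsilon)\le\frac{CL}{p^\alpha\lambda(A)}.\tag{3.1}$$
*The other is slow, in the sense that for all $L\ge1$,*
$$1-\rho(T)\le C\lambda(A),\qquad K(\varepsilon)\ge\frac{cL}{\lambda(A)}.\tag{3.2}$$

*For the first matrix the partition is fast. For the second, the expansion is fast.*

Since $p\ge cn/\log n$, the first bound of Corollary 2.5 is attained up to a factor $(\log n)^\alpha$. For $L\ge2$ we may take $L/2<p\le L$, which shows that the order $L^\alpha$ in the second bound is exact. The proof occupies the rest of this section.

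### 3.1. A Discrete Fractional Integral

Write $(1-z)^{-\alpha}=\sum_{t\ge0}d_tz^t$. The $d_t$ are positive and decreasing, and $d_0=1$. For $t\ge1$,
$$td_t=\alpha\prod_{j=1}^{t-1}(1+\alpha/j)\ge\alpha t^\alpha .$$
Let $S$ be the $p$ by $p$ lower shift matrix, and define
$$f(z)=\sum_{t<p}(1-t/p)\,d_tz^t,\qquad X=f(S),\qquad M=f(1).$$
The matrix $X$ is nonnegative and unit lower triangular. We have
$$M\ge\tfrac12\alpha p^\alpha,\qquad M/2\le\|X\|\le M.\tag{3.3}$$
The first inequality uses $d_t\ge d_p$. For the lower bound on $\|X\|$, write $\mathbf 1^TX\mathbf 1/p=\sum_tf_t(1-t/p)$ and apply Chebyshev's inequality for two decreasing sequences.

The polynomial $f$ is a Fejér mean of $(1-z)^{-\alpha}$. It is thus an average of rotations of a function with values in the convex sector $|\arg w|\le\theta$. Hence $f$ maps the closed unit disc into that sector.

For $|z|\le1/4$ we have $|f(z)-1|\le1/3$, so $\operatorname{Re}(1/f(z))\ge3/4$. By Cauchy's estimate, the $j$th Taylor coefficient of $\exp(-4p/f)$ has modulus at most $4^je^{-3p}$. Since $S^p=0$,
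$$\|\exp(-4pX^{-1})\|\le\tfrac13\,4^pe^{-3p}<e^{-p}.\tag{3.4}$$

Finally, let $\zeta=e^{\pi\iota/p}$. For $\xi\in\mathbf R^p$, put $\hat\xi_j=(2p)^{-1/2}\sum_{k=0}^{p-1}\xi_k\zeta^{jk}$. Orthogonality of the roots of unity gives
$$\xi^TX\xi'=\sum_{j=0}^{2p-1}f(\zeta^j)\,\overline{\hat\xi_j}\,\hat\xi'_j.\tag{3.5}$$

### 3.2. The Matrix

A *cell* will be a row with entry $1$ in one column of each group. Its SOR matrix $N_0$ is the $g$ by $g$ lower triangular matrix with diagonal entries $1/\omega_i$ and ones below the diagonal.

Put $z_0=1$, $z_i=e^{2\iota(\varphi_1+\dots+\varphi_i)}$ and $v_i=z_i-z_{i-1}$. By (2.2), the $v_i$ are the sides of a closed polygon, so $\sum_iv_i=0$. We compute
$$\operatorname{Re}v^*N_0v=\tfrac12\sum_is_i|v_i|^2=\cot\theta\sum_i\sin2\varphi_i,$$
$$\operatorname{Im}v^*N_0v=\operatorname{Im}\sum_i\bar z_iz_{i-1}=-\sum_i\sin2\varphi_i .$$
After scaling $v$, we therefore have $v^*N_0v=e^{-\iota\theta}$. The conjugate vector $\bar v$ gives $e^{\iota\theta}$.

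For $1\le j<2p$, write
$$f(\zeta^j)=\gamma_je^{-\iota\theta}+\gamma_j'e^{\iota\theta},\qquad\gamma_j,\gamma_j'\ge0 .$$
The real and imaginary parts of $\sqrt{\gamma_j}\,\hat\xi_jv$ and of $\sqrt{\gamma_j'}\,\hat\xi_j\bar v$ are four real vectors $y(\xi)\in\mathbf R^g$. Each is linear in $\xi$, and the components of each sum to zero. Summing over the four vectors gives
$$\sum y(\xi)^TN_0\,y(\xi')=\operatorname{Re}\big(f(\zeta^j)\overline{\hat\xi_j}\hat\xi_j'\big).\tag{3.6}$$
Each of these vectors receives its own cell, with $g$ new variables.

For $j=0$ we use one *special cell*. It has only three variables $x_a,x_{a'},x_{a''}$, in groups 1, 2 and 4. Their prescribed values are
$$(x_a,x_{a'},x_{a''})=\chi\,\hat\xi_0\Big(1,\ \frac{\mu-1}2,\ -\frac{\mu+1}2\Big),\tag{3.7}$$
where the real numbers $\chi$ and $\mu$ will be chosen below.

We compute all the prescribed values by a straight-line program with inputs $\xi$. Each instruction defines a new variable as a real linear combination of at most two earlier variables. The fast Fourier transform supplies the real and imaginary parts of all the $\hat\xi_j$ in $O(p\log p)$ instructions. Further instructions define the variables of each cell, except for its variable in group 1. That variable is defined by requiring the variables of the cell to sum to zero.

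Assign every variable to a group, respecting the assignments already made in the cells. By first copying operands into other groups when necessary, we can make the variables of each instruction belong to different groups. This multiplies the length of the program by at most a constant.

Let $0<\eta<1$ and $\delta=\eta^2$. The square matrix $A_\eta$ has one column and one row for each variable, with the inputs listed first.

- An input $x_k$ has the row $\delta x_k$.
- An instruction $x=\kappa x'+\kappa'x''$ has the row $\eta(x-\kappa x'-\kappa'x'')$.
- The group 1 variable of a cell has as its row the sum of the variables of that cell.

The partition is structurally orthogonal. Column $a$ has just one nonzero, in the row of the special cell, so it can be added to group 3.

We have $A_\eta=W_\eta A_*$, where $A_*$ is unit lower triangular and independent of $\eta$, and $W_\eta$ is diagonal with entries $\delta$, $\eta$ and $1$. Let $Z$ consist of the first $p$ columns of $A_*^{-1}$. Then $Z\xi$ lists the values of all the variables on input $\xi$, and
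$$\delta A_\eta^{-1}\longrightarrow[\,Z\ \ 0\,]\qquad(\eta\to0).\tag{3.8}$$

### 3.3. The Two Iterations

For the partition, let $N$ be the block lower triangular matrix with diagonal blocks $A_i^TA_i/\omega_i$ and lower blocks $A_i^TA_j$. The corrections $u_i=A_iy_i$ satisfy $Ny=A^Te$. Hence $B=AN^{-1}A^T$, and
$$B^{-1}=A^{-T}NA^{-1}.\tag{3.9}$$

For the expansion, append a copy $\tilde a$ of column $a$, assigned to group 3, and let $\mathbf N$ be the corresponding SOR matrix. Let $\Pi$ be the map that adds coordinate $\tilde a$ to coordinate $a$. Then $B=A\Pi\mathbf N^{-1}\Pi^TA^T$. Thus (3.9) holds with $N$ replaced by $\tilde N=(\Pi\mathbf N^{-1}\Pi^T)^{-1}$.

The null space of $\Pi$ is spanned by the vector $w$ with entry $1$ at $\tilde a$, entry $-1$ at $a$, and zeros elsewhere. To find $h=\tilde Nx$, we solve $\mathbf Ny=\Pi^Th$ with $y=(x,0)+tw$. The condition $w^T\mathbf Ny=0$ determines $t$, and we get
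$$x^T\tilde Nx'=x^TNx'-\frac{\big((x,0)^T\mathbf Nw\big)\big(w^T\mathbf N(x',0)\big)}{w^T\mathbf Nw}.$$
Column $a$ has unit length. It has inner product $1$ with columns $a'$ and $a''$, and is orthogonal to all the other columns of $A$. Consequently
$$(x,0)^T\mathbf Nw=-x_{a'}-\frac{x_a}{\omega_1},\qquad w^T\mathbf N(x',0)=x'_{a'}+\Big(1-\frac1{\omega_1}\Big)x'_a,\qquad w^T\mathbf Nw=\frac{s_1+s_3}2 .$$

As $\eta\to0$, the matrix $N$ tends to the sum of the SOR matrices of the cells. Substituting (3.7), we find that the special cell contributes $\beta\chi^2\hat\xi_0\hat\xi_0'$ to the limit of $(Z\xi)^TN(Z\xi')$, or of $(Z\xi)^T\tilde N(Z\xi')$. For the partition and the expansion respectively, $\beta$ equals
$$\beta_P=\frac{s_1}2+\frac{s_2(\mu-1)^2+s_4(\mu+1)^2}8,\qquad \beta_O=\beta_P+\frac{\mu^2-s_1^2}{2(s_1+s_3)} .$$

For the first matrix take $\mu=2s_1$, so that $0<\beta_P<\beta_O$. For the second take $\mu=0$, so that $0<\beta_O<\beta_P$. In either case, call the grouping with the smaller $\beta$ fast, and put
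$$\chi^2=M/\beta_{\min},\qquad c_1=\beta_{\max}/\beta_{\min}-1>0 .$$
Combining (3.5), (3.6), (3.8) and (3.9) gives
$$\delta^2B_{\rm fast}^{-1}\to\begin{pmatrix}X&0\\0&0\end{pmatrix},\qquad \delta^2B_{\rm slow}^{-1}\to\begin{pmatrix}X+\dfrac{c_1M}{2p}\mathbf 1\mathbf 1^T&0\\0&0\end{pmatrix}.\tag{3.10}$$

The first limit has spectral radius $1$. The second has spectral radius at least $c_1M/2$, because $X$ is nonnegative. This difference is the source of the theorem.

### 3.4. Completion of the Proof

Take $\eta$ small, depending on $p$. By (2.1), Lemma 2.2, (3.3) and (3.10),
$$\lambda(A)\asymp\delta^2/M.\tag{3.11}$$
The matrix $\delta^2B_{\rm slow}^{-1}$ has an eigenvalue $y$ with $|y|>c_1M/4$. Since $1-\delta^2/y$ is an eigenvalue of $T_{\rm slow}$,
$$1-\rho(T_{\rm slow})<4\delta^2/(c_1M).\tag{3.12}$$

For the fast grouping, put $Y_\eta=\delta^2B^{-1}$ and $k_0=\lceil4p/\delta^2\rceil$. Let $Q_\eta$ be the spectral projector of $Y_\eta$ for its eigenvalues in $|z|<1/2$. It commutes with $T$. By (3.10),
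$$Q_\eta\to\operatorname{diag}(0,I),\qquad Y_\eta Q_\eta\to0 .$$
On the range of $Q_\eta$, we thus have $\|B^{-1}e\|\le\epsilon_\eta\delta^{-2}\|e\|$ with $\epsilon_\eta\to0$. By (2.6), on that invariant subspace,
$$\|Te\|^2\le(1-c\delta^2/\epsilon_\eta)\|e\|^2 .$$
It follows that $T^{k_0}Q_\eta\to0$.

On the complementary invariant subspace, $T$ agrees with $I-\delta^2(Y_\eta+Q_\eta)^{-1}$, and $Y_\eta+Q_\eta\to\operatorname{diag}(X,I)$. Therefore
$$T^{k_0}\to\operatorname{diag}\big(\exp(-4pX^{-1}),\,0\big).$$
By (3.4), for small $\eta$,
$$\|T_{\rm fast}^{k_0}\|<e^{-p}.\tag{3.13}$$

Now fix $\eta$. To make the expansion unique, choose one ordinary cell. Consider every pair consisting of a column and a group that does not contain it in the partition, except the pair $(a,3)$. For each such pair, append a row with two small nonzeros: one in that column, and one in the column of the chosen cell that belongs to that group. These rows preserve both groupings and prevent every other addition. They contain at most $2(g-1)n$ nonzeros.

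Since $A$ has full column rank, the quantities $\lambda(A)$, $\rho(T)$ and $\|T^{k_0}\|$ depend continuously on $A^TA$. Thus (3.11)–(3.13) remain true when the new entries are small enough.

Since $k_0\le5p/\delta^2$, inequality (3.13) gives $\rho(T_{\rm fast})\le e^{-\delta^2/5}$. For $L\ge p$ it also gives
$$K_{\rm fast}(\varepsilon)\le k_0\lceil L/p\rceil\le10L/\delta^2 .$$
With (3.3) and (3.11), these estimates prove (3.1). Inequalities (3.11) and (3.12), together with $\rho(T)^{K(\varepsilon)}\le\varepsilon$, prove (3.2). ∎

## 4. Consequences

### 4.1. The Number of Groups

The exponent in Theorem 2.1 is sharp for $g=3$ as well. In the construction, omit the special cell and treat $j=0$ like the other indices. Only three groups are then needed, and the resulting partition satisfies (3.1). For unrelaxed projections, however, overlap itself needs four groups to affect the asymptotic rate.

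**Proposition 4.1.** *If $g=3$ and every $\omega_i=1$, then a structurally orthogonal partition and any of its expansions have the same $\rho(T)$.*

*Proof.* Each $I-P_i$ is a product of commuting projectors, one for each column of the group. Any two of the three groups are cyclically adjacent, and a cyclic shift of the factors of $T$ preserves its spectral radius. When a column belongs to two adjacent groups, its two projectors can be brought together, and either one can be deleted. Delete the added columns one at a time. ∎

The redundancy of a column in consecutive groups was observed by Dennis and Steihaug.

### 4.2. General Groups

The logarithm in Theorem 3.1 comes only from the requirement of structural orthogonality. If we drop that requirement, a single dense row with weight $\eta$ can define each cell variable outside group 1 from the inputs. Then $n\le Cp$.

Sections 3.3 and 3.4 apply as before. We omit the appended rows and use the $\lambda$ of the partition in place of $\lambda(A)$. Adding column $a$ to group 3 changes $\lambda$ by at most a factor $2$. Hence the order $n^\alpha$ in (2.3) is exact for general groups, by Section 4.1 when $g=3$. For $g\ge4$, one overlapping column can change the gap by that full order.

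### 4.3. The Column Orderings

Dennis and Steihaug also compare orderings of the columns. The examples show that order can matter as much as overlap.

Let $g\ge4$, let the $\omega_i$ be equal, and take the first matrix of Theorem 3.1 with its fast partition. Interchange groups 1 and 2. This leaves the real part of $v^*N_0v$ unchanged, and also the contribution of the special cell. It reverses the sign of the term $\operatorname{Im}\bar v_2v_1$, and so multiplies the imaginary part of $v^*N_0v$ by
$$t=1-\frac8g\sin^2\frac\pi g\in[0,1).$$
In (3.10), $X$ is therefore replaced by
$$\tfrac12(1+t)X+\tfrac12(1-t)X^T .$$
This matrix dominates $(1-t)(X+X^T)/2$ entrywise, so its spectral radius is at least $(1-t)M/2$. The proof of (3.12) applies. For small enough $\eta$ and appended entries, the reordered partition satisfies (3.2).

### 4.4. The Nonlinear Substitution Method

The nonlinear test problems of Dennis and Steihaug have the form
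$$F_k(x)=\sum_jA_{kj}x_j^3-b_k .$$
Take $A$ from Theorem 3.1, with $b=A\mathbf 1$ and $x^*=\mathbf 1$. Their nonlinear substitution method takes a relaxed Gauss-Newton step in each group in turn. We assume that the partial derivatives are exact.

Each step is a smooth map near $x^*$. Since $F(x^*)=0$ and $F'(x^*)=3A$, its derivative at $x^*$ is the error map of the corresponding linear step. Thus the derivative of a sweep is similar to $T$.

If a differentiable iteration map has a derivative with spectral radius $\rho<1$ at a fixed point, then its root-convergence factor there is $\rho$ (Ortega and Rheinboldt, 1970, 10.1.4). For the first matrix, the expansion therefore makes the local rate $-\log\rho$ smaller by a factor of at least $c(n/\log n)^\alpha$. So the conjecture that overlap helps in the nonlinear case does not hold for all problems, even within this family.

### 4.5. The Size of the Effect

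Table 1 gives $\alpha$ for the numbers of groups that occur in the experiments of Dennis and Steihaug.

| $g$ | $\omega=.7$ | $\omega=1$ | $\omega=1.5$ |
|---|---|---|---|
| 4 | .31 | .50 | .80 |
| 6 | .48 | .67 | .88 |
| 10 | .65 | .80 | .93 |

Table 1: The exponent $\alpha$.

At a fixed accuracy, Theorem 2.1 and (2.1) give $K(\varepsilon)\asymp1/\lambda(A)$ for every structurally orthogonal grouping, with constants that also depend on $\varepsilon$. This is consistent with the small differences they report for $\varepsilon\ge.001$. The differences found here become large only at high accuracy.

Our results have three limits. The constants depend on $g$ and the relaxation factors. The examples are obtained by a limiting argument, and we do not estimate how small $\lambda(A)$ must be. Finally, for structurally orthogonal groups we have not closed the gap between $(n/\log n)^\alpha$ and $n^\alpha$.
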